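\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newcommand{\script}[1]{\mathcal{#1}}

\begin{document}

\title{A Short Proof of the Representation Theorem for Random Variables with Measurability Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Neely. The theorem concerns countably many random elements of Borel spaces, each measurable with respect to the join of its own selection from an arbitrary family of sigma algebras. It says that each sigma algebra can be replaced by one real random variable, shared by all of the elements. The proof is a single closure argument about decimal digits. It needs no Borel isomorphism theorem, no Doob-Dynkin lemma, and no preliminary reduction to countably generated sigma algebras. It also yields a stronger conclusion: each element is a measurable function of the \emph{sum} of the variables that it is allowed to use.
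\end{abstract}

\section{Introduction}

Let $\script{H}_1$ and $\script{H}_2$ be sigma algebras on a set $\Omega$, and let $X:\Omega\rightarrow\mathbb{R}$ be $\sigma(\script{H}_1\cup\script{H}_2)$-measurable. Can $X$ be computed from two real numbers, one determined by each sigma algebra? Neely \cite{neely} shows that it can, as a case of the following general result.

Let $(\script{H}_j)_{j\in J}$ be any family of sigma algebras on $\Omega$ and let $K$ be countable. For each $k\in K$ fix a set $J_k\subseteq J$ and a function $X_k$ from $\Omega$ to a Borel space $V_k$. Proposition 2 in \cite{neely} says that the constraints
\begin{equation}\label{eq:constraints}
X_k \mbox{ is $\sigma(\cup_{j\in J_k}\script{H}_j)$-measurable} \quad \forall k\in K
\end{equation}
are equivalent to the existence of $\script{H}_j$-measurable functions $Y_j:\Omega\rightarrow[0,1]$, countable sets $\tilde{J}_k\subseteq J_k$, and measurable functions $h_k:[0,1]^{\tilde{J}_k}\rightarrow V_k$ with
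\begin{equation}\label{eq:product}
X_k=h_k\big((Y_j)_{j\in\tilde{J}_k}\big) \quad \forall k\in K.
\end{equation}
The current paper proves this by way of the stronger representation
\begin{equation}\label{eq:sum}
X_k=g_k\Big(\sum_{j\in J_k}Y_j\Big) \quad \forall k\in K,
\end{equation}
in which $g_k:[0,1]\rightarrow V_k$ is a measurable function of one variable and only countably many $Y_j$ are nonzero.

The idea is to store indicators of generating events in the digits of a real number. We show that a measurable function can be read from \emph{any prescribed infinite set of digit positions}, whatever the other positions contain. An infinite set splits into infinitely many infinite parts, so countably many such readings can be made side by side. Consequently a representation, once found, never has to be recoded in order to be combined with others.

\subsection{Applications to stochastic control}

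The motivation in \cite{neely} is a controller that sees states $S_1,S_2,\ldots$ in an arbitrary measurable space and makes causal, measurable, possibly randomized decisions in a Borel space. Section \ref{section:control} uses \eqref{eq:sum} to write the decision at time $k$ as a function of one running total $R+\theta_1(S_1)+\cdots+\theta_k(S_k)$. The network capacity theorem and the counter-examples in \cite{neely} are separate results and are not treated here.

\subsection{Related work}

The proof in \cite{neely} first shows that preimages of Borel sets under representable functions form a sigma algebra. It then passes to limits of simple functions, invokes the fact that a measurable real function on a product depends on countably many coordinates, and merges the representations for different $k$. Borel isomorphisms between $[0,1]$ and its countable powers are used at three stages to recode the variables $Y_j$. That paper also reports an earlier proof for two sigma algebras based on Dynkin's multiplicative class theorem. We keep the plan of showing that a class of representable functions is closed under countable operations, but choose a class for which closure is immediate.

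The closest short argument that we know is in Janson's proof of Theorem 7 in \cite{janson}. It treats countably many functions on powers of one probability space, and it adapts to give \eqref{eq:product}. It has three stages. The first is a reduction to countably many generators, based on the fact that each set in $\sigma(\script{E})$ lies in $\sigma(\script{E}_0)$ for some countable $\script{E}_0\subseteq\script{E}$ (see Problem 20 in Chapter 1 of \cite{royden}). The second identifies the resulting sigma algebras with those generated by maps into powers of the Cantor set. The third applies the Doob-Dynkin lemma, which says that a $\sigma(S)$-measurable real function is a measurable function of $S$ (see \cite{kallenberg}\cite{taraldsen}). A textbook result that combines the first and third stages is Theorem 2.12.3 in \cite{bogachev}. Section \ref{section:comparison} compares this route with ours.

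The individual devices below are classical. Storing a sequence of sets in the digits of one function is due to Marczewski \cite{marczewski}. Giving different variables disjoint digit positions is a familiar way to write a function of several real variables as a function of a sum; such representations are called nomographic (see \cite{buck}\cite{limmer}). Passing from indicators to general functions by a supremum comes from the usual proof of the Doob-Dynkin lemma. The contribution here is the induction hypothesis in Definition \ref{def:readable}, which lets one argument do the work of all three stages.

\section{Preliminaries}

\subsection{Terminology}

Write $\mathbb{N}=\{1,2,3,\ldots\}$, and write $1_A$ for the indicator of a set $A$. Countable means finite or countably infinite. Measurable spaces are nonempty, subsets of $\mathbb{R}$ carry their Borel sigma algebras, and products carry the product sigma algebra. An empty sum is $0$ and $[0,1]^{\emptyset}$ is a single point.

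As in \cite{neely}, a measurable space $V$ is a \emph{Borel space} if there is a bijection $b$ from $V$ onto a Borel set $D\subseteq[0,1]$ such that $b$ and $b^{-1}$ are measurable. Extending $b^{-1}$ by a constant outside $D$ gives measurable maps
\begin{equation}\label{eq:retract}
b:V\rightarrow[0,1],\qquad r:[0,1]\rightarrow V,\qquad r(b(v))=v\quad\forall v\in V.
\end{equation}

\subsection{Standard results}

We use only that measurability is preserved by composition, by forming tuples, and by countable sums and suprema of nonnegative functions, together with the following fact about digits. For $n\in\mathbb{N}$ define the step function $d_n:[0,1]\rightarrow\{0,1\}$ by $d_n(t)=\lfloor 10^nt\rfloor \bmod 2$.

\begin{lem}\label{lem:digits}
If $t=\sum_{m=1}^{\infty}a_m10^{-m}$ with all $a_m\in\{0,1\}$, then $d_n(t)=a_n$ for all $n$.
\end{lem}

\begin{IEEEproof}
The number $10^nt$ is an even integer, plus $a_n$, plus a remainder in $[0,1/9]$.
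\end{IEEEproof}

\section{Representation of Borel measurable functions}

Fix a nonempty set $\Omega$. No probability measure is involved, and all identities hold at every point.

\begin{defn}\label{def:readable}
Let $\script{E}$ be a nonempty collection of subsets of $\Omega$. A function $X:\Omega\rightarrow[0,1]$ is \emph{$\script{E}$-readable} if for every infinite set $N\subseteq\mathbb{N}$ there are sets $A_n\in\script{E}$ for $n\in N$, and a Borel function $f:[0,1]\rightarrow[0,1]$, such that for all $\omega\in\Omega$ and $t\in[0,1]$:
\begin{equation}\label{eq:read}
\big(d_n(t)=1_{A_n}(\omega)\quad\forall n\in N\big)\implies f(t)=X(\omega).
\end{equation}
\end{defn}

\begin{prop}\label{prop:read}
For any nonempty collection $\script{E}$ of subsets of $\Omega$, every $\sigma(\script{E})$-measurable function $X:\Omega\rightarrow[0,1]$ is $\script{E}$-readable.
\end{prop}

\begin{IEEEproof}
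In each of the following observations, $N\subseteq\mathbb{N}$ is an arbitrary infinite set.
\begin{enumerate}
\item If $A\in\script{E}$ then $1_A$ is readable: take all $A_n=A$ and $f=d_{\min N}$.
\item If $Z$ is readable then so is $1-Z$: replace $f$ by $1-f$.
\item If $Z_1,Z_2,\ldots$ are readable and $c_i\in[0,1]$ then $\sup_i c_iZ_i$ is readable: partition $N$ into infinite sets $N_1,N_2,\ldots$, choose $(A_n)_{n\in N_i}$ and $f_i$ for $Z_i$, and take $f=\sup_i c_if_i$.
\end{enumerate}
Thus the sets with readable indicators form a sigma algebra that contains $\script{E}$, and hence contains $\sigma(\script{E})$. The third observation now applies to
$$X=\sup_{q\in\mathbb{Q}\cap[0,1]}q\,1_{\{X>q\}},$$
so $X$ is readable.
\end{IEEEproof}

\begin{thm}\label{thm:main}
Let $J$ be a set of any cardinality and let $\script{H}_j$ be a sigma algebra on $\Omega$ for each $j\in J$. Let $K$ be countable. For each $k\in K$ fix a set $J_k\subseteq J$, a Borel space $V_k$, and a function $X_k:\Omega\rightarrow V_k$. The following are equivalent.

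a) The constraints \eqref{eq:constraints} hold.

b) Equation \eqref{eq:sum} holds for some measurable $g_k:[0,1]\rightarrow V_k$ and some $\script{H}_j$-measurable $Y_j:\Omega\rightarrow[0,1]$, where all but countably many $Y_j$ are identically zero and $\sum_{j\in J}Y_j\leq1$.

c) Equation \eqref{eq:product} holds for some countable $\tilde{J}_k\subseteq J_k$, some measurable $h_k:[0,1]^{\tilde{J}_k}\rightarrow V_k$, and some $\script{H}_j$-measurable $Y_j:\Omega\rightarrow[0,1]$.
\end{thm}

\begin{IEEEproof}
(a)$\implies$(b). If $J_k$ is empty then $X_k$ is constant and a constant $g_k$ works, so discard all such $k$. Take maps $b_k,r_k$ for $V_k$ as in \eqref{eq:retract}, and take disjoint infinite sets $N_k\subseteq\mathbb{N}$ for $k\in K$. By Proposition \ref{prop:read}, the function $b_k(X_k)$ is $(\cup_{j\in J_k}\script{H}_j)$-readable. Choose $(A_n)_{n\in N_k}$ and $f_k$ for it, and for each $n\in N_k$ choose $j(n)\in J_k$ with $A_n\in\script{H}_{j(n)}$. With $n$ ranging over $\cup_kN_k$, define
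\begin{equation}\label{eq:Y}
Y_j=\sum_{n:\,j(n)=j}10^{-n}1_{A_n}\quad\forall j\in J.
\end{equation}
Each $Y_j$ is $\script{H}_j$-measurable, only countably many are nonzero, and their total is at most $1/9$. For $k\in K$ put
$$T_k=\sum_{j\in J_k}Y_j=\sum_{n:\,j(n)\in J_k}10^{-n}1_{A_n}.$$
Every $n\in N_k$ occurs in the last sum, so Lemma \ref{lem:digits} gives $d_n(T_k)=1_{A_n}$ for all $n\in N_k$. By \eqref{eq:read} we have $f_k(T_k)=b_k(X_k)$. Hence \eqref{eq:sum} holds with $g_k=r_k\circ f_k$.

(b)$\implies$(c). Take $\tilde{J}_k=\{j\in J_k:Y_j\not\equiv0\}$ and $h_k(y)=g_k\big(\min\{1,\sum_{j\in\tilde{J}_k}y_j\}\big)$.

(c)$\implies$(a). The tuple $(Y_j)_{j\in\tilde{J}_k}$ is $\sigma(\cup_{j\in J_k}\script{H}_j)$-measurable, and so is its composition with $h_k$.
\end{IEEEproof}

The equivalence of (a) and (c) is Proposition 2 in \cite{neely}.\footnote{The statement there prints the domain of $h_k$ as $[0,1]$, while its proof and the introduction of that paper use $[0,1]^{\tilde{J}_k}$, as we do. It also places the $\script{H}_j$ inside an ambient sigma algebra $\script{F}$, which is not needed.} Proposition 1 in \cite{neely}, from which it is derived there, now follows as a corollary.

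\begin{cor}
Let $(\script{H}_j)_{j\in J}$ be sigma algebras on $\Omega$ and put $\script{H}=\sigma(\cup_{j\in J}\script{H}_j)$. Let $\script{C}$ consist of all functions $h((Y_j)_{j\in J})$ with $h:[0,1]^J\rightarrow[0,1]$ measurable and each $Y_j:\Omega\rightarrow[0,1]$ being $\script{H}_j$-measurable. Then $\script{C}$ is the set of $\script{H}$-measurable functions from $\Omega$ to $[0,1]$. The preimages of Borel sets under members of $\script{C}$ form exactly the sigma algebra $\script{H}$.
\end{cor}

\begin{IEEEproof}
Members of $\script{C}$ are $\script{H}$-measurable by composition. For the converse, apply Theorem \ref{thm:main} with $K=\{1\}$, $J_1=J$, $V_1=[0,1]$, and compose $h_1$ with the projection from $[0,1]^J$ to $[0,1]^{\tilde{J}_1}$. The last claim follows because each $A\in\script{H}$ is the preimage of $\{1\}$ under $1_A\in\script{C}$.
\end{IEEEproof}

\subsection{Comparison with earlier proofs}\label{section:comparison}

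Relative to \cite{neely}, the three recodings by Borel isomorphisms are replaced by the splitting of a set of integers. No result on countable dependence is needed: only countably many indices $j$ are used because there are only countably many digit positions.

The route of \cite{janson} is also short on the page if the countable reduction and the Doob-Dynkin lemma are quoted. However, both of those results are instances of the theorem to be proved:
\begin{itemize}
\item Take $J=\script{E}$ and $\script{H}_A=\sigma(\{A\})$. For $E\in\sigma(\script{E})$, the representation \eqref{eq:product} of $1_E$ places $E$ in the sigma algebra generated by countably many members of $\script{E}$.
\item Given a map $S$ into a measurable space $(\Omega_S,\script{F}_S)$, take $J=\script{F}_S$ and let $\script{H}_B$ be generated by the event $\{S\in B\}$. Each $Y_B$ is constant on that event and on its complement, so it is a measurable function of $S$. Then \eqref{eq:product} is the Doob-Dynkin factorization.
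\end{itemize}
Their proofs are therefore part of the work. Written in full, that route has a sigma algebra argument for the countable reduction, another to express the resulting events as preimages from a product space, and then a factorization argument for functions. The proof above has one sigma algebra argument, which builds the events $A_n$ and the function $f$ together. Product spaces enter only when the result is restated in the form (c).

\section{Stochastic control}\label{section:control}

Let $S_k:\Omega\rightarrow\Omega_S$ be the state seen at time $k\in\mathbb{N}$, where $(\Omega_S,\script{F}_S)$ is any measurable space. Let $X_k:\Omega\rightarrow\Omega_X$ be the decision at time $k$, where $\Omega_X$ is a Borel space. Let $\script{G}$ be a sigma algebra on $\Omega$ that models the randomness available to the controller.

\begin{cor}
Suppose $X_k$ is $\sigma(\script{G}\cup\sigma(S_1)\cup\cdots\cup\sigma(S_k))$-measurable for all $k\in\mathbb{N}$. Then there are a $\script{G}$-measurable $R:\Omega\rightarrow[0,1]$ and measurable functions $\theta_k:\Omega_S\rightarrow[0,1]$ and $g_k:[0,1]\rightarrow\Omega_X$ such that the recursion
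$$T_0=R,\qquad T_k=T_{k-1}+\theta_k(S_k)$$
stays in $[0,1]$ and satisfies $X_k=g_k(T_k)$ for all $k\in\mathbb{N}$.
\end{cor}

\begin{IEEEproof}
Use the construction \eqref{eq:Y} with $\script{H}_0=\script{G}$, $\script{H}_j=\sigma(S_j)$ for $j\geq1$, and $J_k=\{0,1,\ldots,k\}$. Put $R=Y_0$. When $j(n)=j\geq1$, write $A_n=\{S_j\in B_n\}$ with $B_n\in\script{F}_S$. Then $Y_j=\theta_j(S_j)$ for $\theta_j=\sum_{n:\,j(n)=j}10^{-n}1_{B_n}$, and \eqref{eq:sum} gives the result.
\end{IEEEproof}

The decisions are reproduced at every outcome, so any constraint on them, such as a scheduling constraint $X_k\in C(S_k)$, still holds. The total $T_k$ is a real number of unlimited precision, so the corollary does not bound memory in bits.

\section{Conclusion}

A $[0,1]$-valued function that is measurable for a generated sigma algebra can be read from indicators of generators placed in any infinite set of digit positions. Giving disjoint sets of positions to countably many random elements of Borel spaces proves the representation theorem of \cite{neely} in full. It also shows that each element depends on its permitted variables $Y_j$ only through their sum.

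\end{document}
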